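# Approximating min-sum k-Clustering in Near Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *min-sum k-clustering* the points of a metric space are divided into $k$ clusters, and every two points that share a cluster pay their distance. We show that if the metric is given by a weighted graph with $n$ vertices and $m$ edges, then a randomized algorithm computes a constant factor approximation in time $m\log^{O(1)} n$. The algorithm clusters all the points and never uses more than $k$ clusters. Neither its ratio nor its time bound depends on $k$ or on the edge weights. The best published ratio for unrestricted $k$ is $O(\log n)$, obtained by a polynomial time dynamic program. Our result rests on a primal dual algorithm that tolerates crude distance information, and on a way of combining two clusterings that reads no distances at all.

## 1. INTRODUCTION

The data to be clustered often comes as a large sparse network, for which even computing all the distances is too expensive.

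We study MIN-SUM $k$-CLUSTERING in this setting. The input is a weighted graph with $n$ vertices, $m$ edges and shortest path metric $d$. We look for a partition of the vertices into clusters $C_1,\ldots,C_k$ with the smallest value of

$$\sum_{i=1}^k\ \sum_{\{u,v\}\subseteq C_i} d(u,v).$$

The objective goes back to Sahni and Gonzalez [15], and Guruswami and Indyk [9] proved that the metric problem is APX-hard.

Much is known for small $k$. Guttmann-Beck and Hassin [10] achieve ratio 2 in time $n^{O(k)}$, and Fernandez de la Vega et al. [8] give an approximation scheme for fixed $k$. Given a distance oracle, Czumaj and Sohler [5] achieve ratio $4+\epsilon$, and Karthik et al. [13] ratio $1+\epsilon$, in time almost linear in $n$ but at least exponential in $k$. For unrestricted $k$, Bartal, Charikar and Raz [2] obtained ratio $O(\frac1\epsilon\log^{1+\epsilon}n)$ in time $n^{O(1/\epsilon)}$, by dynamic programming on hierarchically separated trees. Behsaz et al. [3] improved this to $O(\log n)$ in polynomial time, which recent papers [6, 13] list as the best known bound. Constant ratios have been published for solutions that use $O(k)$ clusters [2] or discard a constant fraction of the points [1]. There are also quasi-polynomial approximation schemes for special metrics [14].

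We improve both the ratio and the running time of [2, 3]. For every graph and every $k$, our algorithm has expected ratio $O(1)$ and expected running time $m\log^{O(1)}n$. The ratio is thus optimal up to a constant, and the time up to logarithmic factors. A metric given by its distance matrix is the case $m=\binom n2$. The analogous result for $k$-median is due to Thorup [16].

We use the Lagrangian framework of Jain and Vazirani [12], in which the bound $k$ is replaced by a fee $\lambda$ for each cluster. Primal dual methods were applied to the min-sum objective in [2, 1]. What we need is a partition whose cost and fees add up to at most $\lambda k+O(\mathrm{OPT})$. Since $\lambda k$ may be much larger than the optimum, the coefficient of $\lambda$ must be exactly 1. This is the main obstacle to a fast algorithm, because sampling estimates the contents of a ball only up to a factor $1\pm\epsilon$.

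Our first step gets around this with lists that either contain a ball or contain twice as many points from slightly farther away. With these lists all errors fall on the distances, and none on the fee. The second step turns the resulting dual solution into clusters. We cannot afford to evaluate the cost of a cluster, so points are moved by simple counting rules. We prove that these rules let a cluster absorb at most one large dense group of points, and that this keeps it cheap.

Finally, a search over $\lambda$ gives one partition with too many clusters and another that may be too expensive. We link the clusters of the two by a random forest and read a $k$-clustering off a vertex cover of this forest.

## 2. PRELIMINARIES

The graph $G=(V,E)$ is connected and undirected, its edge lengths are positive, and $1\le k<n$. Arithmetic operations and comparisons take unit time. The notation $\tilde O$ hides factors polylogarithmic in $n$. *With high probability* means with probability $1-n^{-c}$, where $c$ is as large a constant as we wish.

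We write $B(z,r)$ for the closed ball of radius $r$ around $z$, and $d(u,S)=\sum_{v\in S}d(u,v)$. For a function $f$ on the vertices, $f(S)$ is its sum over $S$.

DEFINITION 1 (MIN-SUM $k$-CLUSTERING). *Let $\mathbf{cost}(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$, and let the cost of a partition be the total cost of its parts. The problem is to find a cheapest partition of $V$ into at most $k$ parts. Its cost is denoted* OPT.

Splitting a part never raises the cost, so asking for exactly $k$ parts makes no difference. The following relation between clusters and centers is known from [10, 2].

CLAIM 1. *Let $S\neq\emptyset$. Every $z\in V$ satisfies $\mathbf{cost}(S)\le(|S|-1)\,d(z,S)$, and some $z\in S$ satisfies $|S|\,d(z,S)\le 2\,\mathbf{cost}(S)$.*

PROOF. For the first bound, sum $d(u,v)\le d(u,z)+d(v,z)$ over the pairs. For the second, average over $z\in S$. $\square$

Run Kruskal's algorithm until $k$ components remain, and let $\mathcal K$ be the partition into these components. Scale the lengths so that the last edge added has length $n^2$.

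LEMMA 1. $n^2\le \mathrm{OPT}\le\mathbf{cost}(\mathcal K)\le n^5$.

PROOF. The edges shorter than $n^2$ leave at least $k+1$ components, so in any solution some cluster meets two of them. Two points in the same part of $\mathcal K$ are within distance $n^3$. $\square$

Lemma 1 lets us work with $\bar d(u,v)=d(u,v)+1$. This function satisfies the triangle inequality, and $\bar d(u,u)=1$.

We use two known variants of Dijkstra's algorithm.

*Nearest sources.* Given $Y\subseteq V$ and $q$, one can find for every vertex its $q$ nearest points of $Y$, with their distances, in total time $\tilde O(qm)$. This is done by keeping $q$ labels at each vertex; see Har-Peled [11].

*Nets.* An *$r$-net* of $Y$ is a set $Z\subseteq Y$ with pairwise distances greater than $r$, such that every point of $Y$ is within $r$ of $Z$. It can be found in expected time $\tilde O(m)$ by the method of Eppstein, Har-Peled and Sidiropoulos [7], which we recall. Repeatedly add to $Z$ a uniformly random uncovered point of $Y$, and run Dijkstra's algorithm from it, visiting only vertices whose distance to $Z$ improves. When the distance of a vertex improves, the new point is uniform among the uncovered points that would improve it. The number of such points is then halved with probability at least $1/2$. Hence each vertex is visited $O(\log n)$ times in expectation.

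## 3. A LAGRANGIAN APPROXIMATION

In this section we fix an integer fee $1\le\lambda\le n^{O(1)}$ and find a partition $\mathcal P$ with $\mathbf{cost}(\mathcal P)+\lambda|\mathcal P|\le\lambda k+O(\mathrm{OPT})$.

We first give each point $u$ a *budget* $\alpha_u$, so that the total budget of any set exceeds $\lambda$ by at most a constant times its cost under $\bar d$. We then form clusters whose costs and fees are covered by the budgets of their points. The first part goes through the cluster sizes from large to small, and the second from small to large.

We use the constants

$$K=108000,\qquad \sigma=100K^2,\qquad \rho=1000\sigma ,$$

which satisfy $12\rho=K\sigma/9$. We have not tried to make them small.

### 3.1 Substitutes for balls

The following lemma supplies the lists mentioned in the introduction. Estimating ball sizes by sampling, as in the first paragraph of the proof, is a standard device [4, 16].

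LEMMA 2. *Let $X,I\subseteq V$, let $r>0$, and let $s\le 2n$ be a power of two. Put $\nu(z)=|X\cap B(z,r)|$. In expected time $\tilde O(m+s|I|)$ one can compute for each $z\in I$ a list $L\subseteq X\cap B(z,7r)$ of at most $64s$ points, such that with high probability each list satisfies*

$$L\supseteq X\cap B(z,r)\qquad\text{or}\qquad |L|\ge 2\min(s,\nu(z)).$$

PROOF. For each power of two $t\le s$ we test all $z\in I$ with one nearest sources computation. Let $q=\Theta(\log n)$ be even. If $t\le q$, then $z$ passes exactly when $\nu(z)\ge t$. Otherwise we sample each point of $X$ with probability $q/t$, and $z$ passes if $B(z,r)$ contains at least $3q/2$ samples. By the Chernoff bound we may assume that $z$ passes whenever $\nu(z)\ge 2t$ and fails whenever $\nu(z)<t$. If $z$ passes no test, then $\nu(z)=0$ and its list is empty. Otherwise the largest $t=t(z)$ that it passes satisfies

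$$t\le\nu(z),\qquad \min(s,\nu(z))\le 4t .$$

For each $t$, compute a $2r$-net of $\{z\in I:t(z)=t\}$, and find the 8 nearest net points of every vertex. Each $w\in X$ *enrolls* at those of its 8 nearest net points that are within distance $3r$. The *roster* of a net point $y$ consists of the $8t$ enrolled points closest to $y$, or all of them if there are fewer. Every point of $X\cap B(y,r)$ enrolls at $y$, because $y$ is its unique nearest net point. So the roster has at least $t$ points in $B(y,r)$, and these balls are disjoint.

The list of a point $z$ with $t(z)=t$ is the union of the rosters of those of its 8 nearest net points that are within distance $4r$. It has at most $64t$ points, all in $B(z,7r)$.

If $B(z,4r)$ contains at least 8 net points, the list has at least $8t\ge2\min(s,\nu(z))$ points. Otherwise, take a net point $y$ within $2r$ of $z$. A point $w\in X\cap B(z,r)$ has fewer than 8 net points within $3r$, and $y$ is one of them, so $w$ enrolls at $y$. Hence the roster of $y$, which is part of the list, either contains $X\cap B(z,r)$ or has $8t$ points. $\square$

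### 3.2 Computing the budgets

DEFINITION 2 (STAR). *A star of stage $s$ consists of a center $z$, a level $\ell$, a set $P$ of at most $2s$ members, labels $\delta_w\ge\bar d(w,z)$ for $w\in P$, and a positive number $\tau\ge\sum_{w\in P}\delta_w$.*

Initially every budget equals $\alpha_{\max}=\lambda+\rho+1$. Budgets only decrease, and they never fall below 1. There is one stage for each power of two $s<2n$, in decreasing order. Stage $s$ has three steps.

1. *Propose.* Put each vertex in a set $I$ independently with probability $\min(1,\Theta(\log n)/s)$. Divide $V$ into classes according to $\lfloor\log_2\alpha_w\rfloor$. Apply Lemma 2 to every class $X$ and every power of two $1\le r\le6\alpha_{\max}$.

   For each $z\in I$, label every point $w$ in its lists by $\delta_w=8r$, where $r$ is the least radius at which $w$ is listed for $z$. Find the least integer $\ell\in[1,\alpha_{\max}]$ for which some set $P$ of at most $2s$ listed points satisfies
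   $$\sum_{w\in P}\min(\alpha_w,\ell)\ \ge\ \lambda+5\sigma s\tau,\qquad\text{where }\tau=\sum_{w\in P}\delta_w. \tag{1}$$
   If such an $\ell$ exists, $z$ proposes this star, and we write $\ell_z$ for its level.

2. *Lower.* For every $u\in V$, replace $\alpha_u$ by $\min_z\,(\ell_z+\sigma s\,\bar d(u,z))$ if this is smaller. In that case $u$ *marks* one star that attains the minimum.

3. *Accept.* From each marked star delete the members with $\min(\alpha_w,\ell)<\sigma(s\delta_w+\tau)$, leaving $\tau$ unchanged. Scan the marked stars by nondecreasing level. Accept a star if it shares no member with a star already accepted in this stage, and then replace $\alpha_w$ by $\min(\alpha_w,\ell)$ for its members.

*Running Time.* There are $O(\log n)$ stages, classes and radii, and the expectation of $s|I|$ is $\tilde O(n)$. For given $z$ and $\ell$, we test (1) by adding up the largest positive values of $\min(\alpha_w,\ell)-5\sigma s\delta_w$, at most $2s$ of them. Binary search therefore finds $\ell_z$ in time $\tilde O(s)$. Step 2 is one run of Dijkstra's algorithm from an added source. The total expected time is $\tilde O(m)$.

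LEMMA 3. *With high probability the final budgets satisfy, for all $S\subseteq V$ and $i\in V$,*

$$\alpha(S)\le\lambda+\rho\,|S|\sum_{w\in S}\bar d(w,i). \tag{2}$$

PROOF. With high probability all lists satisfy Lemma 2, and in each stage $s$ the set $I$ contains, for every vertex, one of the $\lceil s/4\rceil$ vertices nearest to it. Assume that this happens.

Fix $S\ne\emptyset$ and $i$, and put $D=\sum_{w\in S}\bar d(w,i)\ge|S|$. Consider the budgets at the start of the stage with $s/2<|S|\le s$, and let $T=\lambda+480\sigma sD$. If $D>\alpha_{\max}$ or $\alpha(S)\le T$, then (2) already holds. Otherwise let $\ell\in[1,\alpha_{\max}]$ be the least integer for which the values $f_w=\min(\alpha_w,\ell)$ satisfy $f(S)\ge T$. By minimality, $f(S)\le T+|S|$.

At least half of the points of $S$ have $\bar d(w,i)\le2D/|S|$. So some $z\in I$ has $\bar d(z,i)\le 2D/|S|$, and therefore

$$\sum_{w\in S}\bar d(w,z)\le3D\le 3\alpha_{\max}.$$

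We show that $z$ proposes a star of level at most $\ell$. Fix a class $X$. The values of $f$ on $X$ differ by a factor of at most 2. Let $w_1,w_2,\ldots$ be the points of $S\cap X$ in order of distance from $z$, and let $r_j$ be the least power of two that is at least $\bar d(w_j,z)$. The list $L_j$ of $z$ for $X$ and $r_j$ either contains $w_1,\ldots,w_j$ or has at least $2j$ points. In both cases $f(L_j)\ge f(\{w_1,\ldots,w_j\})$.

Start with an empty set $P_X$. For $j=1,2,\ldots$, add new points of $L_j$ to it until $f(P_X)\ge f(\{w_1,\ldots,w_j\})$. We have just seen that $L_j$ suffices for this. The deficit in round $j$ is at most $f_{w_j}$, so at most two points are added. Each of them has label at most $8r_j\le16\,\bar d(w_j,z)$.

The union $P$ of the sets $P_X$ has at most $2s$ points, and its labels sum to at most $96D$. Since $f(P)\ge T$, it satisfies (1). Hence $\ell_z\le\ell$, and after Step 2 every $w\in S$ has $\alpha_w\le f_w+\sigma s\,\bar d(w,z)$. From then on,

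$$\alpha(S)\le T+|S|+3\sigma sD\le\lambda+484\sigma sD\le\lambda+\rho|S|D.\qquad\square$$

The next lemma says that an accepted star can pay its fee, although the budgets were lowered after it was proposed.

LEMMA 4. *At the end of its stage, an accepted star satisfies*

$$\sigma(s\delta_w+\tau)\le\alpha_w\le\ell\quad\text{for all }w\in P, \tag{3}$$

$$\alpha(P)\ge\lambda+\sigma s\tau. \tag{4}$$

*In particular, $\ell\ge\lambda/(2s)$ and $\ell\ge\sigma\tau$.*

PROOF. The accepted stars of a stage are disjoint, so (3) follows from Step 3. Suppose that the star was marked by $u$. For every member $w$ and every proposing center $z'$,

$$\ell_{z'}+\sigma s\,\bar d(w,z')\ \ge\ \ell_{z'}+\sigma s\,\bar d(u,z')-\sigma s\,d(u,w)\ \ge\ \ell+\sigma s\,(\bar d(u,z)-d(u,w))\ \ge\ \ell-\sigma s\delta_w .$$

So Step 2 reduces the left side of (1) by at most $\sigma s\tau$. The deletions reduce it by at most $\sum_w\sigma(s\delta_w+\tau)\le3\sigma s\tau$. This leaves (4). $\square$

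An accepted star *survives* if no budget of a member decreases in a later stage. From now on $\alpha$ denotes the final budgets. Surviving stars satisfy (3) and (4) for these budgets, and we assume that (2) holds.

LEMMA 5. *In time $\tilde O(n)$ we can assign to each point $u$ a surviving star, called its* home, *whose stage $s$, center $z$ and level $\ell$ satisfy*

$$\ell\le\alpha_u,\qquad \bar d(u,z)\le\frac{8\alpha_u}{\sigma s}. \tag{5}$$

PROOF. By (2) with $S=\{u\}$ and $i=u$, the budget of $u$ has decreased at least once. Let $s(u)$ be the stage of its last decrease. We prove by induction on $s(u)$ that some surviving star of a stage $t\le s(u)$ has

$$\ell\le\alpha_u,\qquad\bar d(u,z)\le\frac{\alpha_u}{\sigma}\Big(\frac8t-\frac4{s(u)}\Big).$$

Write $s=s(u)$. We first find an accepted star of stage $s$ with $\ell\le\alpha_u$ and $\bar d(u,z)\le3\alpha_u/(\sigma s)$. If the last decrease was in Step 3, take the star that caused it. Otherwise $u$ marked a star of level at most $\alpha_u$ whose center $z_1$ has $\bar d(u,z_1)\le\alpha_u/(\sigma s)$. This star is either accepted or shares a member with an accepted star of no higher level. A member that was not deleted has label at most the level divided by $\sigma s$, which gives the bound.

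If the accepted star survives, we are done. Otherwise it has a member $w$ with $s(w)\le s/2$. This member has $\alpha_w\le\alpha_u$ and $\bar d(u,w)\le4\alpha_u/(\sigma s)$. The star found for $w$ then serves $u$ too, since $4/s+8/t-4/s(w)\le8/t-4/s$.

The homes are computed by following the pointers used in this argument, which are recorded during the stages. $\square$

We add a convention. If $u$ is a member of a surviving star that has the same stage as its home and has level at most $\alpha_u$, then we make that star its home. There is at most one such star, and by (3) it satisfies (5).

### 3.3 Forming the clusters

We process the surviving stars by increasing stage, and within a stage by nonincreasing level. Giving priority to small stars is an idea of [2].

It would be natural to discard a star that meets an existing cluster, and to send the points whose home it is to that cluster. This fails when a small cluster meets several large dense groups. It may be able to absorb any one of them, while the distances between two of them are too costly. However, a cluster that has absorbed one group has budget to spare, and can release the points that the other groups need. The rules below exploit this.

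A cluster is *founded* by a star, say of stage $M$ with parameters $\delta,\tau$. Its *scale* is $H=M\tau$. The members of the star are its *founders*, and all other points that enter it are *newcomers*. A founder $w$ is an *anchor* if

$$\alpha_w\ge12\rho\,(M\delta_w+\tau).$$

We write $H_C$ for the scale of a cluster $C$, and $N_C$ for the set of newcomers currently in it.

When a star with member set $P$ is processed, let $U$ be the set of points that have it as their home and are not yet in any cluster. Call the clusters that meet $P$ at this moment the *hosts*.

*Rule 1.* If $P$ contains an anchor of some host, put all of $U$ in one such host and go on to the next star.

*Rule 2.* Otherwise, while $U\ne\emptyset$ and some host $C$ has $\alpha(N_C\setminus P)<72\rho H_C$, move one point from $U$ to $C$.

*Rule 3.* If $U$ is still nonempty, the star founds a new cluster. All points of $P$ become its founders, leaving their present clusters if they have any. The points of $U\setminus P$ enter it as newcomers.

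Every point ends up in a cluster. An anchor never leaves its cluster, and only points that have never been in a cluster can become newcomers.

*Running Time.* We maintain $\alpha(N_C)$ for each cluster. One scan of $P$ then gives the hosts and the values $\alpha(N_C\setminus P)$. So a star takes time $\tilde O(|P|+|U|)$, and the total is $\tilde O(n)$.

### 3.4 Analysis of the clusters

LEMMA 6. *Each final cluster $C$ can be divided, in time $\tilde O(1+|C|)$, into parts whose total cost, plus $\lambda$ for each part, is at most $\alpha(C)$.*

The proof needs two more lemmas. Fix $C$. Let its founding star have stage $M$, center $z$, members $F$ and parameters $\delta,\tau$, and let $H=M\tau$. Define the *load* of a point by

$$h(u)=M\,\bar d(u,z)+\tau .$$

Then $h(F)\le3H$. Expanding the product $h(u)h(v)$ shows that

$$d(u,v)\le h(u)h(v)/H. \tag{6}$$

If $u$ enters $C$ by Rule 1 or Rule 2 in stage $s$, and $w$ is any member of the star being processed, then (3) and (5) give

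$$\alpha_w\le\alpha_u,\qquad \bar d(u,w)\le\frac{9\alpha_u}{\sigma s}. \tag{7}$$

LEMMA 7. *Every point $u$ that ever enters $C$ has $h(u)\le18\alpha_u/\sigma$.*

PROOF. We first observe that when the processing of a star begins, any member $w$ that is in a cluster entered that cluster in an earlier stage. It is not a founder from the current stage, since the stars of a stage are disjoint. If it were a newcomer from the current stage, its home would be an earlier star of this stage, of level $\ell'$ with $\ell\le\ell'\le\alpha_w$. But then our convention would have made the current star its home.

We now show by induction that a point $u$ entering $C$ in stage $s$ satisfies

$$\alpha_u\ge\sigma\tau,\qquad\bar d(u,z)\le\frac{\alpha_u}{\sigma}\Big(\frac{17}M-\frac9s\Big).$$

For the points that enter when $C$ is founded, $s=M$ and this follows from Lemma 4 and (5). Any other point $u$ enters while $C$ is a host. By the observation, some member $w$ of the current star entered $C$ in a stage at most $s/2$. The bounds for $w$, together with (7), give the bounds for $u$, because $17/M-18/s+9/s=17/M-9/s$. The two bounds imply the lemma. $\square$

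Call a newcomer of $C$ *late* if it enters in a stage $s>KM$, and *early* otherwise.

LEMMA 8. *The late newcomers that ever enter $C$ by Rule 1 have total load less than $H$.*

PROOF. Let $u$ be such a newcomer, let $s$ be its stage, and let $w$ be the anchor responsible. By (7),

$$h(u)\le M\delta_w+\tau+\frac{9M\alpha_u}{\sigma s}<\frac{\alpha_u}{12\rho}+\frac{9\alpha_u}{K\sigma}=\frac{\alpha_u}{6\rho}.$$

Let $W$ be a nonempty set of such newcomers, and put $x=h(W)/H$. The set $W$ is disjoint from $F$, and $\alpha(F)\ge\lambda$. Applying (2) to $F\cup W$ and $z$, we get

$$6\rho xH<\alpha(W)\le\rho\,(2M+|W|)(1+x)\,\tau. \tag{8}$$

If $|W|=1$, this gives $6x<3(1+x)$, so each single load is less than $H$. If the total load were at least $H$, we could therefore choose $W$ with $1\le x\le2$. Every load is at least $\tau$, so $|W|\le xM$, and (8) gives $6x<(2+x)(1+x)$. This says $(x-1)(x-2)>0$, a contradiction. $\square$

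PROOF OF LEMMA 6. Let $N$ be the final set of newcomers of $C$. We first show that

$$\alpha(C)\ge\lambda+\sigma H+\alpha(N)/2. \tag{9}$$

If $C$ never lost a founder, this follows from (4). Otherwise, note that whenever Rule 3 takes points from $C$, the newcomers left behind have total budget at least $72\rho H$, by the stopping condition of Rule 2. Hence $\alpha(N)\ge72\rho H$. The lost founders are not anchors, so their total budget is at most $12\rho\sum_{w\in F}(M\delta_w+\tau)\le36\rho H\le\alpha(N)/2$. With (4) this proves (9).

It remains to bound the costs and fees by the right side of (9).

*Case 1: no late newcomer ever entered $C$ by Rule 2.* Split off groups of exactly $8KM$ early newcomers for as long as possible, and keep the rest of $C$ as one part. By Lemma 4 and (5), an early newcomer has budget at least $\lambda/(2KM)$. So each group has budget at least $4\lambda$, and all the fees add up to at most $\lambda+\alpha(N)/4$.

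By Lemma 8 there are fewer than $M$ late newcomers, so every part has at most $9KM$ points. By Claim 1 and Lemma 7, the total cost of the parts is at most

$$9K\,h(C)\le27KH+\frac{162K}{\sigma}\,\alpha(N)\le\sigma H+\alpha(N)/4 .$$

*Case 2: some late newcomer entered $C$ by Rule 2.* Here we keep $C$ whole. Let $u_0$ be the last point to enter $C$ by Rule 2. Let the star processed at that moment have members $P'$, center $z'$ and stage $s>KM$. Put $J=N\cap(P'\cup\{u_0\})$ and $C'=C\setminus J$. The points of $C'$ are of three kinds:

- Founders. Their total load is at most $3H$.
- Newcomers that entered after $u_0$. These are late and entered by Rule 1, so their total load is less than $H$.
- Newcomers outside $P'$ that were present when $u_0$ entered. By Rule 2 their total budget is less than $72\rho H$, so by Lemma 7 their total load is at most $18\cdot72\rho H/\sigma=12KH$.

Thus $h(C')\le13KH$.

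The set $J$ may have a much larger load, but its points are close to one another. It has at most $2s+1$ points, and by (3) and (5) each of them satisfies $\bar d(u,z')\le8\alpha_u/(\sigma s)$. Claim 1 gives $\mathbf{cost}(J)\le16\alpha(J)/\sigma$. Using (6) for all other pairs, and then Lemma 7, we get

$$\mathbf{cost}(C)\le\frac{h(C')^2}{2H}+\frac{h(C')h(J)}{H}+\mathbf{cost}(J)\le85K^2H+\frac{234K+16}{\sigma}\,\alpha(J)\le\sigma H+\alpha(N)/2.\qquad\square$$

Lemmas 3 and 6 together give the result of this section.

THEOREM 1. *For any integer $1\le\lambda\le n^{O(1)}$, the algorithm computes in expected time $\tilde O(m)$ a partition $\mathcal P_\lambda$ that with high probability satisfies*

$$\mathbf{cost}(\mathcal P_\lambda)+\lambda|\mathcal P_\lambda|\le\lambda k+3\rho\,\mathrm{OPT}. \tag{10}$$

PROOF. Let $\mathcal P_\lambda$ consist of the nonempty parts given by Lemma 6. The left side of (10) is then at most $\alpha(V)$. Apply (2) to each cluster of an optimal solution, with the center given by Claim 1. This gives $\alpha(V)\le\lambda k+\rho(2\,\mathrm{OPT}+n^2)$, and $n^2\le\mathrm{OPT}$ by Lemma 1. $\square$

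## 4. A CONSTANT APPROXIMATION

The size of $\mathcal P_\lambda$ may jump over $k$ as $\lambda$ changes. Jain and Vazirani [12] handle this for $k$-median by combining the solutions on the two sides of the jump. We follow this plan, but need a different way of combining. Sending closed clusters to their nearest open ones can overload a cluster, and our objective is quadratic in the cluster size.

### 4.1 Combining two partitions

LEMMA 9. *Let $\mathcal A,\mathcal B$ be partitions of $V$ with $|\mathcal A|\le k<|\mathcal B|$. Put $g=|\mathcal B|-k$ and $\Delta=|\mathcal B|-|\mathcal A|$. In time $\tilde O(n)$, and without reading any distance, one can compute a random partition with at most $k$ parts and expected cost at most*

$$\mathbf{cost}(\mathcal B)+\frac{44g}{\Delta}\big(\mathbf{cost}(\mathcal A)+\mathbf{cost}(\mathcal B)\big).$$

We first need a fact about forests. In a bipartite forest with sides $\mathcal A$ and $\mathcal B$, call a set $Z\subseteq\mathcal B$ a *bundle* if it has fewer than $|Z|$ neighbors.

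LEMMA 10. *At least $(|\mathcal B|-|\mathcal A|)/2$ disjoint bundles can be found in linear time.*

PROOF. An isolated node of $\mathcal B$ is a bundle by itself, so assume there are none. Root each tree at a node of $\mathcal A$. Working from the leaves up, call a node of $\mathcal B$ *ready* if each of its children has an odd number of ready children. At each node of $\mathcal A$, pair up the ready children. If their number is odd, call the remaining one *spare*.

For a ready node $Y$, let $Z(Y)$ consist of $Y$ and the sets $Z(Y')$ of its spare grandchildren $Y'$. Each child of $Y$ is the parent of exactly one such $Y'$. By induction, $Z(Y)$ has exactly $|Z(Y)|$ neighbors, one of which is the parent of $Y$. So for each pair $Y_1,Y_2$ the set $Z(Y_1)\cup Z(Y_2)$ is a bundle. These bundles are disjoint, since each ready node is either paired or spare, but not both.

Let $j_X$ be the number of ready children of $X\in\mathcal A$. A node of $\mathcal B$ that is not ready has a child $X$ with $j_X$ even. Therefore

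$$|\mathcal B|\le\sum_{X\in\mathcal A}j_X+|\{X: j_X\text{ even}\}|=|\mathcal A|+2\sum_{X\in\mathcal A}\lfloor j_X/2\rfloor ,$$

and the last sum is the number of bundles. $\square$

PROOF OF LEMMA 9. Regard the parts of $\mathcal A$ and of $\mathcal B$ as distinct nodes, and order them by size, breaking ties arbitrarily. Each point $u$ lies in two nodes. Call the larger one $\mathrm{up}(u)$ and the smaller one $\mathrm{low}(u)$, and let $U_X=\{u:\mathrm{up}(u)=X\}$.

Each node $X$ with $U_X\neq\emptyset$ independently picks a uniformly random *pivot* $w\in U_X$, and takes $\mathrm{low}(w)$ as its *parent*. A parent is earlier in the order and on the other side, so the parent edges form a bipartite forest. Write $\pi(u)$ for the pivot of $\mathrm{up}(u)$, and call $u$ a *guest* of the parent of $\mathrm{up}(u)$. Let $Y^+$ consist of the points of a node $Y$ and its guests.

Put $T=\mathbf{cost}(\mathcal A)+\mathbf{cost}(\mathcal B)$. We claim that

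$$\mathbf E\Big[\sum_Y\mathbf{cost}(Y^+)\Big]\le11\,T. \tag{11}$$

Let $T_1=\sum_ud(u,\mathrm{up}(u))$ and $T_2=\sum_ud(u,\mathrm{low}(u))$, so that $T_1+T_2=2T$. The triangle inequality gives $|X|\,d(u,w)\le d(u,X)+d(w,X)$. Since the pivots are uniform,

$$\mathbf E\Big[\sum_u|\mathrm{up}(u)|\,d(u,\pi(u))\Big]\le2T_1. \tag{12}$$

Every pair in $Y^+$ is of one of the following kinds.

1. *Two points of $Y$.* These pairs contribute $T$ in total.
2. *Two guests from the same set $U_X$.* These contribute at most $T$.
3. *A guest $u$ and a point of $Y$.* Here $Y=\mathrm{low}(\pi(u))$, so $|Y|\le|\mathrm{up}(u)|$. We have $d(u,Y)\le|Y|\,d(u,\pi(u))+d(\pi(u),Y)$. The expected total is at most $2T_1+T_2\le4T$.
4. *Guests $u,v$ with $\mathrm{up}(u)\neq\mathrm{up}(v)$.* Use $d(u,v)\le d(u,\pi(u))+d(\pi(u),\pi(v))+d(\pi(v),v)$. By independence, the middle terms have expected total $\sum d(w,w')$, taken over the pairs with $\mathrm{low}(w)=\mathrm{low}(w')$ and $\mathrm{up}(w)\ne\mathrm{up}(w')$. This is at most $T$. For the outer terms, fix $\pi(u)$ and hence $Y$. Any other set $U_X$ supplies $|U_X\cap Y|$ or fewer guests to $Y$ in expectation. So $d(u,\pi(u))$ occurs at most $|Y|\le|\mathrm{up}(u)|$ times in expectation. By (12) the outer terms contribute at most $4T$.

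Adding up proves (11).

If $g>\Delta/2$ we simply return $\mathcal A$. Otherwise choose $g$ of the bundles of Lemma 10 uniformly at random, and let $Z$ be their union. *Open* the nodes of $\mathcal B\setminus Z$ and the neighbors of $Z$. At most $|\mathcal B|-g=k$ nodes are open, and every forest edge has an open end.

A point $u$ stays in its part of $\mathcal B$ if that part is open. Otherwise it *moves*: to $\mathrm{up}(u)$ if this node is open, and else to the parent of $\mathrm{up}(u)$, which must then be open. The cluster formed at a node $Y$ is contained in $Y^+$.

Pairs in which neither point moves cost at most $\mathbf{cost}(\mathcal B)$. Given the pivots, each point moves with probability at most $2g/\Delta$. So a pair in $Y^+$ contains a moving point with probability at most $4g/\Delta$, and the lemma follows from (11). $\square$

### 4.2 Choosing the fee

We can now prove the main result.

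THEOREM 2. *There is a randomized algorithm for* MIN-SUM $k$-CLUSTERING *that, for every $k$ and every connected weighted graph with $n$ vertices and $m$ edges, runs in expected time $m\log^{O(1)}n$ and returns a partition into at most $k$ clusters of expected cost $O(\mathrm{OPT})$.*

PROOF. Let $R=3\rho\,\mathrm{OPT}$. We make $O(\log n)$ calls to Theorem 1. Assume for now that all of them satisfy (10).

Let $\mathcal P_0$ be the partition into singletons. It has more than $k$ parts and satisfies (10) with $\lambda=0$. For $\lambda=4\rho n^5$ we have $\lambda>R$ by Lemma 1, so (10) forces $|\mathcal P_\lambda|\le k$. By bisection, keeping the partitions computed at the two ends of the interval, we find an integer $\lambda\ge0$ and partitions $\mathcal B=\mathcal P_\lambda$ and $\mathcal A=\mathcal P_{\lambda+1}$ with $|\mathcal A|\le k<|\mathcal B|$. This does not require the sizes to be monotone in $\lambda$.

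In the notation of Lemma 9, inequality (10) says

$$\mathbf{cost}(\mathcal B)+\lambda g\le R,\qquad \mathbf{cost}(\mathcal A)\le R+(\lambda+1)(\Delta-g).$$

Hence

$$\frac g\Delta\,\mathbf{cost}(\mathcal A)\le R+(\lambda+1)g\le2R+n\le3R .$$

Lemma 9 now gives at most $k$ clusters, with expected cost at most $R+44\cdot4R=177R$.

It remains to account for the event that some call fails, whose probability we can make at most $n^{-6}$. We add two checks, and return the partition $\mathcal K$ of Lemma 1 if either one fails. The first is that the call with $\lambda=4\rho n^5$ gives at most $k$ parts. The second is that each output cluster lies in one component of the subgraph formed by the edges of length at most $n^5$.

An output that fails the second check costs more than $n^5\ge\mathbf{cost}(\mathcal K)$, so replacing it only helps. With the checks, the result always has at most $k$ parts and cost at most $n^8$. Failures therefore add at most $n^2\le\mathrm{OPT}$ to the expected cost. $\square$

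## 5. CONCLUDING REMARKS

We have shown that min-sum $k$-clustering can be approximated within a constant factor in nearly the time needed to read the graph. By Claim 1, Theorem 2 also holds for BALANCED $k$-MEDIAN, in which a cluster $C$ costs $\min_z|C|\,d(z,C)$. For a metric given in some other form, any spanner of stretch $t$ with $m$ edges yields an $O(t)$ approximation in additional time $\tilde O(m)$.

The constant in our analysis is very large, and the running time carries several logarithmic factors, so the algorithm as analyzed is not practical. Most of the constant comes from Section 3.4, where $\sigma$ must dominate the square of the loss incurred in Lemma 3. It would be interesting to obtain a small constant in near linear time, and to remove the randomness.
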